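# Whom Does an Online Recommendation System Follow When the Best Expert Sleeps?

Claude

*Autonomous unpublished manuscript*

Abstract— **The weighted average update for sleeping experts is usually judged by whether its weights converge to the best expert. Whenever that expert is absent, however, the recommendation is decided by the ratios of weights that tend to zero. We analyze these ratios for i.i.d. data. We prove that the update sorts the experts correctly for all accuracies if and only if the availability distribution is symmetric on sets of two or more experts. When experts wake up independently, we identify the possible limiting rankings through an explicit index. This index penalizes participation, and the limit can be random. When availabilities are dependent, there may be no limit. For five experts and an open set of availability distributions, the weight of the best expert tends to one exponentially fast, yet the average loss almost surely fails to converge.**

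## I. INTRODUCTION

A recommendation system combines the votes of experts, most of whom vote on only some of the objects. A standard method is to average the available votes using weights and, after the user's feedback, to redistribute the weight of the voters among them by Bayes' rule [1]. Truong, Kiyavash and Borkar [2] studied this algorithm in a stochastic model and argued that its weights converge to the best expert when availability is symmetric.

Such convergence describes only the rounds in which the best expert votes. In all other rounds the algorithm renormalizes the vanishing weights of the remaining experts. If the best expert rates one object in ten, these weights decide nine recommendations in ten. One would expect the system to follow the second best expert when the best is absent, then the third best, and so on.

We ask whether it does, and obtain the following answers.

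- The algorithm learns the accuracy order for all accuracies exactly when availability is symmetric on sets of size at least two. Symmetry is therefore necessary as well as sufficient. We also find the exact decay rate of every weight.
- For independent, unequal availabilities and generic accuracies, the ranking settles almost surely, and we characterize its possible limits. Any expert, however poor, takes second place by voting rarely enough. Many such experts can cancel almost the entire benefit of the best one.
- For dependent availabilities, the ranking can cycle forever, so slowly that the average loss has no limit. This happens with probability one, on i.i.d. data, without ties in accuracy, and it survives perturbation of the availability distribution.

Section II reviews earlier work and Section III fixes the model. Section IV treats convergence of the ranking, and Section V treats the loss. A numerical example is given in Section VI, and Section VII concludes.

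## II. RELATED WORKS

Freund et al. [1] introduced the update. With uniform initial weights, its loss on the rounds where a given expert is awake exceeds that expert's loss by at most $\ln N$. Guarantees of this type have since been extended widely, for instance to bandit feedback [3]. They do not identify the expert being followed.

Truong et al. [2] considered the limit of the weights. For unequal availabilities they proposed, in a footnote, the product of availability and accuracy as the index of an expert. Later work [4] designed a time-varying update that rewards availability. The proof of Lemma 1 in [2] treats the normalizing factors as i.i.d., with a law common to all experts. These factors depend on the current weights, so we do not use that lemma.

Kleinberg et al. [5] took the best ordering of the experts as the benchmark and designed other algorithms to compete with it. Gaillard et al. [6] pointed out that small regret against each expert does not by itself imply small regret against orderings, and gave an algorithm controlling both for i.i.d. losses. Their comparison is between performance criteria. We determine when the classical update actually finds the best ordering, and describe what it can do otherwise.

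Our methods have well-known precedents. Studying a random walk through its limiting drift in each cone is standard [7], as is approximation by a differential inclusion [8]. Geometrically lengthening cycles destroy time averages in Shapley's example for fictitious play [9] and near heteroclinic attractors [10]. In our example the cycle arises without an opponent, among experts who are totally ordered by accuracy.

## III. SETTING

There are $N$ experts. In round $t=0,1,\dots$, a set $E_t$ is awake, expert $i$ has a prediction $x_t^i\in[0,1]$, and the user gives feedback $y_t\in\{0,1\}$. Put $q_t^i=x_t^i$ if $y_t=1$ and $q_t^i=1-x_t^i$ otherwise. The algorithm predicts the weighted average of the awake predictions, so it assigns to the feedback the probability

$$\bar q_t=\frac{\sum_{i\in E_t}p_t^iq_t^i}{\sum_{i\in E_t}p_t^i}.$$

Its loss is $L_t=-\ln\bar q_t$, and its update is

$$p_{t+1}^i=\begin{cases}p_t^i\,q_t^i/\bar q_t,& i\in E_t,\\ p_t^i,& i\notin E_t.\end{cases}\tag{1}$$

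If $E_t$ is empty, set $L_t=0$. The initial vector $p_0$ is any positive probability vector. We assume:

**(A1)** The pairs $(E_t,q_t)$ are i.i.d., $E_t$ has law $\Gamma$ and is independent of $q_t$, and $q_t\in[\varepsilon,1]^N$ for some $\varepsilon>0$.

**(A2)** Any two experts are awake together with positive probability.

**(A3)** There are $\alpha<\beta$ such that, for each $j$, the support of $q_t$ contains the vector equal to $\alpha$ at $j$ and to $\beta$ elsewhere.

The last assumption says that any expert may be the only one to err. It holds in the *binary model* of [2] with independent errors, where $q_t^i=1-\varepsilon>1/2$ with probability $\mu^i\in(0,1)$ and $q_t^i=\varepsilon$ otherwise.

Write $\ell_i=-\mathbb E\ln q_t^i$ and $b=\ln(1/\varepsilon)$. Each $\ln(p_t^i/p_t^j)$ changes by at most $b$ per round.

A *ranking* is an ordering $\sigma=(\sigma_1,\dots,\sigma_N)$ of the experts, and $\sigma(A)$ is the first member of $A$ in it. Define

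$$\lambda(\sigma)=\sum_{A\ne\emptyset}\Gamma(A)\ell_{\sigma(A)},\qquad v_i(\sigma)=\sum_{A\ni i}\Gamma(A)(\ell_{\sigma(A)}-\ell_i),$$

$$c_k(\sigma)=v_{\sigma_k}(\sigma)-v_{\sigma_{k+1}}(\sigma),\qquad 1\le k<N.$$

The minimum $\lambda^*$ of $\lambda(\sigma)$ is attained by the *accuracy order*, which lists the experts by increasing $\ell_i$.

Call $\sigma$ *stable* if every $c_k(\sigma)$ is positive. If $c_k(\sigma)<0$, draw an arrow from $\sigma$ to the ranking obtained by exchanging positions $k$ and $k+1$. An instance is *generic* if no $c_k(\sigma)$ vanishes. By (A2), the coefficient of $\ell_{\sigma_{k+1}}$ in $c_k(\sigma)$ is positive. Hence, for fixed $\Gamma$, genericity excludes only finitely many hyperplanes of loss vectors.

The *gaps* of $\sigma$ are $g_k(t)=\ln(p_t^{\sigma_k}/p_t^{\sigma_{k+1}})$. Let $C_\sigma(K)$ be the set of weight vectors whose gaps are all at least $K$. The algorithm *settles on* $\sigma$ if $p_t\in C_\sigma(0)$ for all large $t$.

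The weights form a Markov chain. Let $\mathcal F_t$ be the history before round $t$. Lévy's zero-one law states that $\mathbb P(G\mid\mathcal F_t)\to I_G$ a.s. for every event $G$ determined by the trajectory. It has the following consequence.

**(Z)** If $G$ is invariant under time shifts and has probability at least $\delta>0$ from every starting point in a set $S$, then $G$ occurs a.s. on the event that $S$ is visited infinitely often.

## IV. CONVERGENCE OF THE RANKING

When several weights are comparable, the algorithm mixes their predictions, and its drift is not that of any ranking. The first lemma lets us leave such states with uniformly positive probability.

**Lemma 1.** *For all $K,K'\ge0$ there is $\delta>0$ such that, from any point of $C_\sigma(-K)$, the chain visits $C_\sigma(K')$ with probability at least $\delta$.*

*Proof.* Initially $p^{\sigma_1}\ge e^{-D}$, where $D=NK+\ln N$. For $k=2,\dots,N$, choose $A_k\supseteq\{\sigma_1,\sigma_k\}$ with $\Gamma(A_k)>0$. For each $k$ in turn, run $(k-1)r$ rounds with awake set $A_k$ and with the vector of (A3) for $j=\sigma_k$.

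In each round $\ln p^{\sigma_1}$ increases by $\ln(\beta/\bar q)\ge0$. These increments sum to at most $D$, since $p^{\sigma_1}\le1$. Every awake expert receives the same increment, except that the erring expert also loses $\ln(\beta/\alpha)$. Thus the total change in $\ln p^{\sigma_k}$ is $-(k-1)r\ln(\beta/\alpha)$ plus a number in $[0,D]$. All final gaps are at least $r\ln(\beta/\alpha)-K-D$, which exceeds $K'+1$ for a suitable $r$.

The update of $\ln p$ is globally Lipschitz in $(\ln p,\ln q)$. The final gaps therefore remain above $K'$ if the prescribed vectors $q$ are perturbed by a small amount, independent of the starting point. These input sequences have a fixed positive probability. □

Let $\gamma$ be the smallest nonzero value of $|c_k(\sigma)|$ over all $k$ and $\sigma$, or $1$ if there is none.

**Lemma 2.** *There are $K,K'>0$ such that, from any point of $C_\sigma(K')$, the following hold with probability at least $1/2$.*

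*(a) If $\sigma$ is stable, then $g_k(t)\ge K+\gamma t/2$ for all $k$ and $t$.*

*(b) If some $c_k(\sigma)$ is negative, the chain visits $C_{\sigma'}(-K)$, where $\sigma'$ is obtained by exchanging positions $m,m+1$ for some $m$ with $c_m(\sigma)\le0$.*

*Proof.* If $p_t\in C_\sigma(K)$ with $K\ge0$ and $E_t\ne\emptyset$, the experts other than $\sigma(E_t)$ hold at most a fraction $Ne^{-K}$ of the awake weight. Hence

$$\big|\ln\bar q_t-\ln q_t^{\sigma(E_t)}\big|\le Ne^{-K}/\varepsilon.\tag{2}$$

Choose $K\ge b$ so that the right side is at most $\gamma/4$, and let $\tau$ be the exit time from $C_\sigma(K)$.

Replacing $\bar q_t$ by $q_t^{\sigma(E_t)}$ in the increments of $g_k$ gives a random walk $W_k$ with mean step $c_k(\sigma)$. This walk does not depend on $p_0$. By (2),

$$|g_k(t)-g_k(0)-W_k(t)|\le\gamma t/4\qquad(t\le\tau).$$

By the strong law, there is $B$ such that, with probability at least $1/2$, we have $|W_k(t)-c_k(\sigma)t|\le B+\gamma t/4$ for all $k,t$. Put $K'=K+B$. On this event, for $t\le\tau$,

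$$g_k(t)\ge K+\gamma t/2\ \text{ if }c_k(\sigma)>0,\qquad g_k(t)\le g_k(0)+B-\gamma t/2\ \text{ if }c_k(\sigma)<0.$$

In case (a) this forces $\tau=\infty$. In case (b) it forces $\tau<\infty$. At time $\tau$ all gaps are at least $K-b\ge0$, and some gap $g_m$ is below $K$, necessarily with $c_m(\sigma)\le0$. After positions $m,m+1$ are exchanged, all gaps are at least $-K$. □

**Theorem 1.** *(i) The algorithm settles on each stable ranking $\sigma$ with positive probability. Almost surely on that event,*

$$\frac1t\ln p_t^i\to v_i(\sigma)\ \text{ for all }i,\qquad \frac1T\sum_{t<T}L_t\to\lambda(\sigma).\tag{3}$$

*(ii) It a.s. does not settle on a ranking with an outgoing arrow.*

*(iii) If the instance is generic and the arrows contain no directed cycle, it a.s. settles on a stable ranking.*

*Proof.* (i) Let $G_\sigma$ be the event that $\liminf g_k(t)/t>0$ for all $k$. Every starting point lies in some $C_\sigma(-K)$. By Lemmas 1 and 2, $G_\sigma$ has positive probability from every point, and this probability is bounded below on $C_\sigma(0)$. By (Z), $G_\sigma$ coincides a.s. with settling on $\sigma$. On $G_\sigma$ the left side of (2) decays exponentially, so (3) follows from the strong law.

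(ii) Apply Lemma 1, Lemma 2(b), and Lemma 1 again. From every point of $C_\sigma(0)$, with probability at least some $\delta'>0$, the chain reaches a set $C_{\sigma'}(1)$ with $\sigma'\ne\sigma$. The event of staying in $C_\sigma(0)$ from time $n$ onward thus has conditional probability at most $1-\delta'$ given $\mathcal F_t$, for all $t\ge n$. By Lévy's law it is null.

(iii) Every point lies in some $C_\sigma(0)$. Every directed path has fewer than $N!$ arrows, and a ranking without outgoing arrows is stable. Alternating Lemmas 1 and 2 and using the strong Markov property, the union of the events $G_\sigma$ over stable $\sigma$ has probability at least $(\delta/2)^{N!}$ from every point. Now apply (Z). □

In a stable ranking, $v_{\sigma_1}=0$ and all other $v_i$ are negative. An expert of smallest loss has $v_i\ge0$ in every ranking. Hence *every stable ranking starts with the best expert*. We now turn to the other positions.

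### A. Symmetric availability

Call $\Gamma$ *symmetric* if $\Gamma(A)$ depends only on $|A|$ whenever $|A|\ge2$. Smaller sets do not change the weights. For nonempty $S$ and $i\notin S$, put

$$h(i,S)=\mathbb P(i\in E_t,\ E_t\cap S\ne\emptyset)>0.$$

**Theorem 2.** *If $\Gamma$ is symmetric and $\ell_1<\dots<\ell_N$, the algorithm a.s. settles on the accuracy order, its average loss tends to $\lambda^*$, and*

$$\frac1t\ln\frac{p_t^k}{p_t^{k+1}}\to(\ell_{k+1}-\ell_k)\,h(k+1,\{1,\dots,k\}).$$

*If $\Gamma$ is not symmetric, there is a binary model with distinct accuracies in which it settles on a different ranking with positive probability. If also $\Gamma(\{i,j\})>0$ for all $i\ne j$, its limiting average loss on that event exceeds $\lambda^*$.*

*Proof.* Fix $\sigma$, and write $\Delta_r=\ell_{\sigma_{r+1}}-\ell_{\sigma_r}$ and $H_r=\{\sigma_1,\dots,\sigma_r\}$. For $A\ni\sigma_k$, telescoping gives $\ell_{\sigma_k}-\ell_{\sigma(A)}=\sum_{r<k}\Delta_rI\{A\cap H_r\ne\emptyset\}$. Therefore

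$$c_k(\sigma)=\Delta_k\,h(\sigma_{k+1},H_k)+\sum_{r<k}\Delta_r\big[h(\sigma_{k+1},H_r)-h(\sigma_k,H_r)\big].\tag{4}$$

If $\Gamma$ is symmetric, the brackets vanish. The instance is then generic, each arrow removes an inversion, and only the accuracy order is stable. Theorem 1 gives the first claim.

Suppose next that $h(i,S)=h(j,S)$ for all nonempty $S$ and all $i,j\notin S$. Inclusion-exclusion gives

$$\mathbb P(S\cup\{i\}\subseteq E_t)=\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|+1}h(i,U).$$

So, for $|B|\ge2$, the probability $\mathbb P(B\subseteq E_t)$ is unchanged when one element of $B$ is replaced, and depends only on $|B|$. Since $\Gamma(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\mathbb P(B\subseteq E_t)$, the law $\Gamma$ is symmetric.

A nonsymmetric $\Gamma$ therefore has $h(i,S)<h(j,S)$ for some $S,i,j$. Let $k=|S|$, and let $\sigma$ list $S$, then $i$, then $j$, then the rest. Set $\Delta_{k+1}=-1$. Choose the other $\Delta_r\ge2$ in increasing order of $r$, each so large that $c_r(\sigma)>0$. When choosing $\Delta_k$, also make $c_{k+1}(\sigma)>0$. This is possible because its coefficient in $c_{k+1}(\sigma)$ is $h(j,S)-h(i,S)>0$.

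The resulting losses are distinct, $\sigma$ is stable, and $\ell_j<\ell_i$. An increasing affine change of the losses preserves these properties and places them in $(-\ln(1-\varepsilon),-\ln\varepsilon)$, where a binary model realizes them. Theorem 1(i) applies, and $\lambda(\sigma)-\lambda^*\ge\Gamma(\{i,j\})(\ell_i-\ell_j)$. □

For the top two experts the rate is $(\ell_2-\ell_1)\mathbb P(1,2\in E_t)$. Cancelling the normalizing factors as in [2] would instead give $(\ell_2-\ell_1)\mathbb P(1\in E_t)$.

### B. Independent availability

Suppose that expert $i$ is awake with probability $a_i\in(0,1]$, independently of the others. For an ordered list $H$ of experts, let $s_H$ be the probability that some member is awake. Let $\Lambda_H$ be the expected loss of the first awake member, given that there is one. Set $s_\emptyset=\Lambda_\emptyset=0$, and write $Hi$ for $H$ followed by $i$. The *index of $i$ after $H$* is

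$$\kappa(H,i)=\frac{a_i(\ell_i-\Lambda_H)}{s_H+(1-s_H)a_i}.\tag{5}$$

The denominator is $s_{Hi}$, and $\Lambda_{Hi}=\Lambda_H+(1-s_H)\kappa(H,i)$. When $s_H<1$, a small index thus means that appending $i$ does little damage to the average quality of the list.

**Theorem 3.** *In a generic instance with independent availabilities, the algorithm a.s. settles, and (3) holds for its limit. A ranking is the limit with positive probability if and only if*

$$\kappa(H,i)<\kappa(H,j)\quad\text{whenever the ranking begins with }H,i,j.$$

*In particular, repeatedly appending the expert of smallest index produces a possible limit.*

*Proof.* Let $\sigma$ begin with $H,i,j$. By independence,

$$v_i(\sigma)=-a_is_H(\ell_i-\Lambda_H)=-s_Hs_{Hi}\,\kappa(H,i),$$

$$v_j(\sigma)=-a_js_{Hi}(\ell_j-\Lambda_{Hi})=-s_{Hi}\big[s_{Hj}\kappa(H,j)-a_j(1-s_H)\kappa(H,i)\big].$$

Subtracting,

$$v_i(\sigma)-v_j(\sigma)=s_{Hi}s_{Hj}\big[\kappa(H,j)-\kappa(H,i)\big].$$

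This identifies the stable rankings. Now attach to each ranking the vector whose $k$th entry is the index of $\sigma_k$ after $(\sigma_1,\dots,\sigma_{k-1})$. An arrow at position $k$ preserves the first $k-1$ entries and strictly decreases the $k$th. The vector decreases lexicographically along arrows, so there is no directed cycle. Apply Theorem 1. □

If expert 1 is best, then $\kappa((1),i)=a_i(\ell_i-\ell_1)/(a_1+a_i-a_1a_i)$, which increases with $a_i$. Availability has no effect on first place, and it counts against a candidate for second place.

Indeed, an expert $i$ in second place has $v_i=-a_1a_i(\ell_i-\ell_1)$, while $v_j\ge-a_jb$ always. If $a_jb<a_1a_i(\ell_i-\ell_1)$ for every $i\notin\{1,j\}$, then expert $j\ne1$ finishes second almost surely, however inaccurate it is.

## V. LOSS OF THE ALGORITHM

### A. Rarely available experts

An attacker who controls many identities, as in the setting of DSybil [11], can exploit this bias without adapting to the data.

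**Corollary 1.** *In the setting of Theorem 3, let $a_2=1$, and suppose that $\ell_1<\ell_2<\ell'\le\ell_j$ and $a_j\le a$ for all $j\ge3$. Let $s$ be the probability that some expert $j\ge3$ is awake. If*

$$(1-a_1)\,s\,(\ell'-\ell_2)\ge a_1(\ell_2-\ell_1),$$

*then the limiting average loss a.s. lies in $(\ell_2-ab,\ \ell_2)$, whereas $\lambda^*=\ell_2-a_1(\ell_2-\ell_1)$.*

*Proof.* Let $\sigma$ be stable. Then $\sigma_1=1$ and $v_2(\sigma)<0$. Since expert 2 is always awake, $\lambda(\sigma)=\ell_2+v_2(\sigma)$. If expert 2 were last, the displayed hypothesis would give $v_2(\sigma)\ge0$. So some $j\ge3$ comes after it, and $v_2(\sigma)>v_j(\sigma)\ge-ab$. □

With experts 1 and 2 alone, the algorithm attains $\lambda^*$. Spreading the poor votes over more identities sends $a$ to zero while keeping $s$ fixed. In the limit, the system does no better than if expert 1 did not exist.

### B. An average loss without a limit

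Take the binary model with $N=5$, $\varepsilon=1/3$ and $\mu=(0.9,\,0.7,\,0.5,\,0.3,\,0.1)$. Let $\Gamma^*$ be the law in Table I.

TABLE I. THE AVAILABILITY DISTRIBUTION $\Gamma^*$.

| $A$ | {1,2} | {1,2,3} | {1,2,3,4} | {1,2,3,4,5} | {2,4} | {3,4} | {4,5} |
|---|---|---|---|---|---|---|---|
| $28\,\Gamma^*(A)$ | 7 | 3 | 1 | 1 | 4 | 4 | 8 |

**Theorem 4.** *For every $\Gamma$ sufficiently close to $\Gamma^*$ and every $p_0$, the following hold almost surely. The weight $p_t^1$ tends to one exponentially fast, experts 3 and 4 exchange order infinitely often, and $T^{-1}\sum_{t<T}L_t$ does not converge.*

We first compute the drift of the small weights, and then show that it carries them along an expanding spiral.

Put $\theta=(\ln2)/70$, so that $\ell_{i+1}-\ell_i=14\theta$. Let $(j_1,j_2,j_3)=(2,3,5)$ and $d=(2,1,-2)$, and define

$$Z_{t,k}=\frac1\theta\ln\frac{p_t^{j_k}}{p_t^4},\qquad r_t=\frac1{p_t^1}-1,\qquad M=\begin{bmatrix}0&1&-2\\2&0&-2\\2&1&0\end{bmatrix}.$$

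All norms are $\ell^1$ norms. Write $\zeta=|\Gamma-\Gamma^*|$, and assume $\zeta<1/56$.

**Lemma 3.** *We have $\mathbb E r_t\le(1-1/2240)^t\,r_0$. Moreover, there are increasing functions $f_k:\mathbb R\to[-1,1]$ with $f_k(\pm\infty)=\pm1$, and constants $C,\lambda_0$, all independent of $\Gamma$, such that*

$$\big|\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]-Mf(Z_t)\big|\le C(r_t+\zeta),\tag{6}$$

$$\big|\mathbb E[L_t\mid\mathcal F_t]-\lambda_0+\theta\,d\cdot f(Z_t)\big|\le C(r_t+\zeta),\tag{7}$$

*where $f(z)=(f_1(z_1),f_2(z_2),f_3(z_3))$.*

*Proof.* For $i<j$,

$$\mathbb E[q^j/q^i]=(1+\mu^j)(1-\mu^i/2)\le39/40.\tag{8}$$

When expert 1 is awake, $1/p^1$ is multiplied by $\bar q/q^1$. Given the weights and the awake set, this factor has mean at most one, by (8). When everyone is awake, its mean is at most $1-(1-p^1)/40$. That happens with probability at least $1/56$, which proves the first claim.

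The function $w\mapsto\mathbb E\ln(1-w+wq^{j_k}/q^4)$ is concave on $[0,1]$, with endpoint values $0$ and $\ell_4-\ell_{j_k}$. By (8), its derivative at $1$ is positive for $k=1,2$, and its derivative at $0$ is negative for $k=3$. It is therefore monotone. Substituting $w=1/(1+e^{-\theta u})$, we can write it as $(\ell_4-\ell_{j_k})(1+f_k(u))/2$ with $f_k$ as stated.

Increments and losses are bounded, so replacing $\Gamma$ by $\Gamma^*$ costs $O(\zeta)$. Replacing $\bar q$ by $q^1$ in rounds containing expert 1 costs $O(r_t)$. After these replacements, the drift of $Z_{t,k}$ has three parts.

- Rounds containing expert 1 give experts $2,3,4,5$ the log-weight drifts $-6\theta,-5\theta,-3\theta,-2\theta$. They contribute the $k$th entry of $(-3,-2,1)$.
- The set $\{j_k,4\}$ contributes $\theta^{-1}\Gamma^*(\{j_k,4\})(\ell_4-\ell_{j_k})=2d_k$.
- Each set $\{j_m,4\}$ with $m\ne k$ contributes $d_m(1+f_m(Z_{t,m}))$, through the change in $p^4$.

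The constant terms cancel for each $k$, leaving $\sum_{m\ne k}d_mf_m(Z_{t,m})$. This is (6). For (7), the set $\{j_k,4\}$ contributes $\Gamma^*(\{j_k,4\})\ell_4-\theta d_k(1+f_k(Z_{t,k}))$, and the other sets contribute a constant. □

Fix $K\ge b/\theta$ such that $f_2(K)\ge3/4$ and $f_2(-K)\le-3/4$. Call a sequence $(Z_t)$ in $\mathbb R^3$ *$(\eta,R)$-regular* if each coordinate changes by at most $K$ per step and

$$\Big|Z_t-Z_0-\sum_{s<t}Mf(Z_s)\Big|\le\eta R\qquad(t\le26R).$$

**Lemma 4.** *There are $\eta>0$ and $R_0$ such that every $(\eta,R)$-regular sequence with $R\ge R_0$ has the following properties.*

*(a) If $|Z_0|\le\eta R$, then $|Z_{t,2}|\le K$ for some $t\le26R$.*

*(b) If $|Z_0|=R$ and $|Z_{0,2}|\le K$, then $|Z_{t,2}|\le K$ and $|Z_t|\ge2R$ for some $t\le26R$. Also, for each choice of sign, $[0,26R]$ contains at least $\eta R$ consecutive times at which all coordinates of $\pm(Z_{t,1},Z_{t,2},-Z_{t,3})$ are at least $\eta R$.*

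*Proof.* Otherwise, take counterexamples with $\eta\to0$ and $R\to\infty$, all violating the same part. Along a subsequence, $Z_0/R$ converges, and the bounded functions $s\mapsto f(Z_{\lfloor Rs\rfloor})$ converge weakly in $L^2[0,26]$ to a function $e$ with values in $[-1,1]^3$. By regularity, $Z_{\lfloor Rs\rfloor}/R$ converges uniformly to a Lipschitz path $z$. Almost everywhere,

$$\dot z=(e_2-2e_3,\ \ 2e_1-2e_3,\ \ 2e_1+e_2),\qquad e_k=\operatorname{sgn}z_k\ \text{ if }z_k\ne0.\tag{9}$$

These conditions are invariant under $(z,e)\mapsto(-z,-e)$.

(a) In a counterexample, $Z_{t,2}$ stays on one side of $[-K,K]$. We may thus assume that $z(0)=0$, $z_2\ge0$ and $e_2\ge3/4$. Let

$$V=2|z_1|+z_1+2|z_3|-z_3\ \ge\ |z_1|+|z_3|.$$

Since $\dot z_k=0$ a.e. on $\{z_k=0\}$, we have a.e.

$$\dot V=(2e_1+1)\dot z_1+(2e_3-1)\dot z_3=2(e_2-1)(e_1+e_3)\le1.$$

Also $\frac{d}{ds}(z_2-z_1-z_3)=-2e_2\le-3/2$. Hence $z_2(1)\le V(1)-3/2<0$, a contradiction.

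(b) Here $z_2(0)=0$ and $|z(0)|=1$. By (9), when $z_1\ne0$, the derivative $\dot z_3$ has the sign of $z_1$. When $z_3\ne0$, the derivative $\dot z_1$ has the sign of $-z_3$. In both cases the modulus lies in $[1,3]$. Thus $(z_1,z_3)$ moves counterclockwise through the quadrants and crosses each half-axis without delay.

Consider a starting point $(-u,0,w)$ with $u\ge0$, $w>0$ and norm $n=u+w$. Equation (9) forces the motion in Table II.

TABLE II. ONE HALF-TURN OF THE LIMITING PATH.

| Signs of $z$ | Velocity | Duration | Endpoint |
|---|---|---|---|
| $(-,-,+)$ | $(-3,-4,-3)$ | $w/3$ | $(-n,\,-4w/3,\,0)$ |
| $(-,-,-)$ | $(1,0,-3)$ | $n$ | $(0,\,-4w/3,\,-3n)$ |
| $(+,-,-)$ | $(1,4,1)$ | $w/3$ | $(w/3,\,0,\,w/3-3n)$ |

This half-turn takes time at most $2n$. Its endpoint is the negative of a point of the same form, with norm $3n$, and $z_2$ crosses zero there with nonzero slope.

Up to sign, $z(0)$ either has this form or satisfies $z_1(0)>0$ and $z_3(0)\ge0$. In the second case $\dot z_2=0$ until $z_1$ vanishes, which happens at a time in $[z_1(0)/3,\,z_1(0)]$. The path is then at $(0,0,n)$ with $1/3\le n\le3$.

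In either case, two half-turns are completed by time $1+6+18=25$. They end with a transversal crossing of $z_2=0$ at norm at least $3$. On the way, the path spends positive time in both open orthants $(-,-,+)$ and $(+,+,-)$. By uniform convergence, all sufficiently late members of the subsequence satisfy (b), a contradiction. □

*Proof of Theorem 4.* Take $\zeta$ so small that $26C\zeta\le\eta/3$ and $C\zeta\le\theta$. Lemma 3, Markov's inequality and Borel-Cantelli show that $r_t\to0$ exponentially a.s.

Let $G$ be the event that experts 3 and 4 exchange order infinitely often and the average loss does not converge. Let $S$ be the set of weight vectors with $r\le1$ for which the second coordinate of $Z$ lies in $[-K,K]$. We verify the hypotheses of (Z).

*Step 1: $S$ is visited infinitely often.* By (6), $Z_{t+1}-Z_t$ is the sum of $Mf(Z_t)$, a bounded martingale difference, and an error of norm at most $C(r_t+\zeta)$. The martingale is $o(t)$ a.s., and $\sum_tr_t<\infty$ a.s. So, for each fixed $t$, the sequence $(Z_{t+s})_{s\ge0}$ is $(\eta,R)$-regular for all large $R$. Lemma 4(a) and $r_t\to0$ give the claim.

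*Step 2: $G$ has probability at least $1/2$ from every point of $S$ with $|Z_0|\ge R_1$, for a large constant $R_1\ge R_0$.* Put $t_0=0$ and $\rho_n=|Z_{t_n}|$. Let $t_{n+1}$ be the first time after $t_n$ at which $|Z_{t,2}|\le K$ and $|Z_t|\ge2\rho_n$. Then $\rho_n\ge2^nR_1$ whenever $t_n<\infty$.

Condition on the history at a finite $t_n$. By the maximal Azuma-Hoeffding inequality, the martingale moves by more than $\eta\rho_n/3$ within the next $26\rho_n$ rounds with probability at most $6e^{-c\rho_n}$, for a constant $c>0$. For large $R_1$, these probabilities sum to at most $1/4$. By Lemma 3 and Markov's inequality, we can also ensure that

$$\mathbb P\Big(C\sum_tr_t>\eta R_1/3\Big)\le1/4.$$

Outside these exceptional events, induction with Lemma 4(b) shows that every $t_n$ is finite, that the sequence starting at $t_n$ is $(\eta,\rho_n)$-regular, and that

$$t_n\le26(\rho_0+\dots+\rho_{n-1})\le26\rho_n.$$

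The same lemma gives two runs of at least $\eta\rho_n$ consecutive rounds inside $[t_n,52\rho_n]$. As $n\to\infty$, the quantity $d\cdot f(Z_t)$ tends uniformly to $5$ on the first run and to $-5$ on the second. By (7), for large $n$ the conditional expected loss is at most $\lambda_0-3\theta$ on the first and at least $\lambda_0+3\theta$ on the second.

Almost surely $\sum_{t<T}(L_t-\mathbb E[L_t\mid\mathcal F_t])=o(T)$. Each run has length at least a fixed fraction of its right endpoint. If the average loss converged, the averages of the conditional expected loss over both runs would therefore tend to the same limit, which is impossible. Moreover, $Z_{t,2}$ has opposite signs on the two runs. Hence $G$ occurs.

*Step 3: the remaining points of $S$.* Suppose that $|Z_0|<R_1$. Consider $m$ consecutive rounds with $E_t=\{1,2\}$, $q_t^1=2/3$ and $q_t^2=1/3$. They increase $p^1$ and leave $p^3,p^4,p^5$ unchanged, so the chain stays in $S$. They multiply $p^1/p^2$ by $2^m$. Since $p_0^1\ge1/2$, they decrease $\ln p^2$ by at least $(m-1)\ln2$. For a fixed large $m$ they therefore lead to $|Z|\ge R_1$, and they occur with a fixed positive probability.

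Thus the probability of $G$ is bounded below on $S$, and (Z) gives $\mathbb P(G)=1$. □

## VI. A NUMERICAL EXAMPLE

The limit in Theorem 3 can be random with only four experts. Take the binary model with accuracies $(0.90,\,0.77,\,0.71,\,0.70)$ and independent availabilities $(1/3,\,1,\,1/3,\,1/3)$. In units of $0.01\ln((1-\varepsilon)/\varepsilon)$, the excess losses $\ell_i-\ell_1$ are $(0,13,19,20)$. A direct check with (5) shows that the instance is generic.

After the list $(1)$, experts $2,3,4$ have indices $13$, $57/5$ and $12$. After $(1,3)$, experts $2,4$ have indices $27/5<558/95$. After $(1,4)$, experts $2,3$ have indices $5<99/19$. Exactly two rankings are therefore stable. Table III compares them with the accuracy order.

TABLE III. RATES AND LOSSES IN THE EXAMPLE.

| Ranking | $27v_i$, in ranked order | $9(\lambda(\sigma)-\ell_1)$ | Stable |
|---|---|---|---|
| (1,2,3,4) | 0, −117, −93, −102 | 78 | no |
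| (1,3,2,4) | 0, −57, −81, −90 | 90 | yes |
| (1,4,2,3) | 0, −60, −75, −79 | 92 | yes |

Expert 2 is both more accurate and more available than experts 3 and 4, yet almost surely finishes third. With positive probability the worst expert finishes second. Two users with identical tastes and identical initial weights can thus incur different long-run losses, both above the optimum.

## VII. CONCLUSION

Convergence of the weights to the best expert does not determine the long-run behavior of the weighted average update. Symmetric availability is exactly the condition under which the whole accuracy order is always learned. Under independent availability, the algorithm settles on a possibly random ranking that favors infrequent voters. Under dependent availability, even its average loss may have no limit. We have assumed predictions bounded away from zero and one. Nongeneric instances, and a full classification of the instances whose arrows contain a cycle, remain open.
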